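\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage{titlesec}
\titleformat{\section}[hang]{\scshape}{\thesection. }{0pt}{\centering}[]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\textnormal{\textbf{M}}}
\newcommand{\Gl}{\textnormal{\textbf{Gl}}}
\newcommand{\diag}{\textnormal{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\title{Structured obstructions to the density of diagonalizable commuting matrices in indefinite scalar product spaces}
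\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $B=B^H\in\Gl_n(\CC)$, every commuting pair of $B$-selfadjoint matrices is a limit of diagonalizable pairs of the same kind. We show that, for a suitable $B$, some commuting $B$-selfadjoint triple is a limit of diagonalizable commuting triples, but not of $B$-selfadjoint ones. For longer tuples this already happens for some $B$ with two negative eigenvalues. If $B$ has at most one negative eigenvalue, density holds for tuples of every length.
\end{abstract}

\section{Introduction}
\label{s:intro}

A matrix $B=B^H\in\Gl_n(\CC)$ equips $\CC^n$ with the indefinite scalar product $[u,v]_B=u^HBv$ and assigns to each $A\in\MM_n(\CC)$ the adjoint $A^\star=B^{-1}A^HB$. The equations $A^\star=A$, $A^\star=-A$, $A^\star A=I_n$ and $A^\star A=AA^\star$ define the sets $\mathbb{J}(B)$, $\mathbb{L}(B)$, $\mathbb{G}(B)$ and $\mathcal{N}(B)$ of $B$-selfadjoint, $B$-skewadjoint, $B$-unitary and $B$-normal matrices. De la Cruz and Saltenberger \cite{CS} proved that the diagonalizable matrices are dense in each of them.

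Their theorem on $\mathcal N(B)$ concerns two commuting matrices. Indeed, for $X_1,X_2\in\mathbb J(B)$ the matrix $X_1+iX_2$ is $B$-normal exactly when $X_1X_2=X_2X_1$, and it is then diagonalizable exactly when $X_1$ and $X_2$ are. To see how far the theorem extends, we compare three sets of tuples $X=(X_1,\ldots,X_d)$:
\begin{enumerate}[(a)]
\item $\cC_d(B)$ consists of the commuting $d$-tuples from $\mathbb J(B)$.
\item $\cD_d(B)$ consists of the tuples in $\cC_d(B)$ whose members are diagonalizable, hence simultaneously diagonalizable.
\item $\cP_d(n)$ is the closure of the set of all commuting $d$-tuples of diagonalizable $n\times n$ matrices, with no structure imposed.
\end{enumerate}
These sets satisfy
\begin{equation}\label{equ:chain}
\overline{\cD_d(B)}\;\subseteq\;\cC_d(B)\cap\cP_d(n)\;\subseteq\;\cC_d(B),
\end{equation}
and by \cite[Thm.\,5,\,8]{CS} both inclusions are equalities if $d\le2$.

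The second inclusion can be strict for a classical reason. Although $\cP_2(n)$ contains all commuting pairs \cite{MT}, the analogue fails for $d\ge4$, $n\ge4$ and for $d=3$, $n\ge29$ (see \cite{Ger,Gur} and the account in \cite[Sec.\,1]{JS}). Take a commuting tuple $T\notin\cP_d(n)$ and shift the spectrum of $T_1$ into the open upper half-plane. Then the matrices $T_j\oplus T_j^H$ are selfadjoint for $\left[\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right]$, and a spectral projection shows that this tuple is not in $\cP_d(2n)$. The closest work on the structured problem is that of Wang and Jiang on congruence of Hermitian matrices. In our terms, they treat commuting pairs with real eigenvalues \cite[Thm.\,3]{WJ} and give a counterexample with $d=n=4$ by adapting a test for the unstructured problem \cite[Thm.\,6]{WJ}.

In such examples the scalar product is not to blame. This leaves the question: ``If a tuple in $\cC_d(B)$ can be approximated by diagonalizable commuting tuples at all, can this be done within $\mathbb J(B)$?'' No polynomial equation can produce a negative answer, because the middle set in \eqref{equ:chain} is the smallest real algebraic set containing $\cD_d(B)$ (Proposition \ref{prop:equations}). We show that the answer is nevertheless negative, and we find the least number of matrices and the least number of negative eigenvalues for which it is.

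\begin{quote}
\textbf{Main result.} The first inclusion in \eqref{equ:chain} is strict for $d=3$ and some $B=B^H\in\Gl_{1680}(\CC)$. It is also strict for $d=52$ and some $B$ with exactly two negative eigenvalues. If $B$ has at most one negative eigenvalue, the three sets coincide for every $d$.
\end{quote}

In particular, $\overline{\cD_3(B)}$ need not be a real algebraic set. We obtain the triple by a genericity argument, whereas the second example is explicit. The numbers $1680$ and $52$ are not claimed to be minimal.

Both examples rest on a lower bound that survives the addition of any positive definite summand. Put $\Vert X\Vert=\max_j\Vert X_j\Vert_2$ and form direct sums of tuples memberwise. We call $X\in\cC_d(B)$ \emph{stably approximable} if
\begin{equation}\label{equ:stable}
\inf\big\{\Vert X'-X\oplus Y\Vert \;:\; r\ge0,\ Y\in\MM_r(\CC)^d,\ X'\in\cD_d(B\oplus I_r)\big\}=0 .
\end{equation}
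We construct nilpotent tuples for which this infimum is positive. Without structure, every nilpotent commuting tuple becomes approximable once a large zero block is added.

Several ingredients are borrowed. Invariant maximal semidefinite subspaces of commuting families go back to Pontryagin and Naimark \cite{Nai}, and their stability for a single matrix was studied by Ran and Rodman \cite{RR}. Our dimension count is of the kind used by Iarrobino \cite{Iar} and Guralnick \cite{Gur}. Example \ref{ex:hilbert} is an instance of Hilbert's nine-point construction, in the dual form analyzed by Blekherman \cite{Ble}. Example \ref{ex:entangled} and the range argument used there are modelled on P.~Horodecki's entangled states \cite{Hor}.

Section \ref{s:basics} collects the tools, including a necessary condition for \eqref{equ:stable}. The three parts of the main result are proved in Sections \ref{ss:triples} to \ref{ss:one}. Section \ref{ss:other} treats the other structure classes and $B=-B^H$, and Section \ref{s:conclusions} concludes.

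\section{Preliminaries and auxiliary Results}
\label{s:basics}

Until Section \ref{ss:other}, $B$ is Hermitian and nonsingular, and $q$ is the number of its negative eigenvalues. Unit vectors are written $e_j$. A subspace is nonpositive if $[v,v]_B\le0$ on it, and its dimension is then at most $q$. It is invariant for a tuple if it is invariant for each member. A change of basis $(X,B)\mapsto(G^{-1}XG,G^HBG)$ respects all the sets in \eqref{equ:chain}.

The set $\cP_d(n)$ is closed under similarity and under conjugate transposition. It is the closure of the image of the morphism $(G,D)\mapsto GDG^{-1}$, where $G\in\Gl_n(\CC)$ and $D$ is a tuple of diagonal matrices. The nonempty fibres have dimension at least $n$, and the Euclidean and Zariski closures of a constructible set agree. So $\cP_d(n)$ is a complex algebraic set with
\begin{equation}\label{equ:dim}
\dim\cP_d(n)\le n^2+(d-1)n .
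\end{equation}
Our first observation explains why an obstruction has to involve inequalities.

\begin{proposition}\label{prop:equations}
A polynomial in the entries of $X_1,\ldots,X_d$ and their conjugates that vanishes on $\cD_d(B)$ also vanishes on $\cC_d(B)\cap\cP_d(n)$.
\end{proposition}

\begin{proof}
We may take $B$ diagonal. On $\mathbb J(B)$ we have $X_j^H=BX_jB^{-1}$, so we may assume that the polynomial $p$ involves no conjugates. The function $(J,D)\mapsto p(e^{iJ}De^{-iJ})$ of a matrix $J$ and a diagonal tuple $D$ is entire. It vanishes when $J\in\mathbb J(B)$ and $D$ is real, since then $e^{iJ}\in\mathbb G(B)$. As $\MM_n(\CC)=\mathbb J(B)\oplus i\mathbb J(B)$, it vanishes identically. Every invertible matrix is an exponential, so $p$ vanishes on $\cP_d(n)$.
\end{proof}

Lemma \ref{lem:padding} supplies the unstructured approximations. Its first step is the standard smoothing of a monomial ideal, cf.\ \cite{Har}.

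\begin{lemma}\label{lem:padding}
Let $X$ be a commuting $d$-tuple in $\MM_n(\CC)$ with $X^\alpha=0$ for all multi-indices with $|\alpha|>s$. Suppose that $v_1,\ldots,v_a$ are vectors such that the $X^\alpha v_k$ span $\CC^n$. Then $X\oplus0_r\in\cP_d(n+r)$ whenever $n+r\ge a\binom{s+d}{d}$.
\end{lemma}

\begin{proof}
It suffices to treat $n+r=a\binom{s+d}d$. On a space with basis $b_\alpha$, $|\alpha|\le s$, put $Z_jb_\alpha=b_{\alpha+e_j}$ (zero if $|\alpha|=s$) and $D_jb_\alpha=\alpha_jb_\alpha$. For $j\neq k$ the matrices $Z_j$ and $D_k$ commute, so the matrices $Z_j+tD_j$ commute. They are triangular, and for $t\ne0$ their joint diagonal entries $t\alpha$ are distinct. Thus some linear combination has simple eigenvalues, and all of them are diagonalizable. Letting $t\to0$ shows that the direct sum $\widehat Z$ of $a$ copies of $Z$ lies in $\cP_d(n+r)$.

The map that sends $b_\alpha$ in the $k$th copy to $X^\alpha v_k$ is onto and intertwines $\widehat Z$ with $X$. Hence $\widehat Z$ is similar to a tuple $\left[\begin{smallmatrix}X_j&0\\ *&N_j\end{smallmatrix}\right]$ with all $N_j$ strictly lower triangular. Conjugation by $I_n\oplus\diag(t,\ldots,t^r)$ gives $X\oplus0_r$ in the limit $t\to0$.
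\end{proof}

For $X\in\cC_d(B)$ and $\lambda\in\CC^d$, let $\cE_\lambda$ be the joint generalized eigenspace. The spaces $\cE_\lambda$ and $\cE_\mu$ are $B$-orthogonal unless $\mu=\overline\lambda$, as follows from the case of one matrix \cite[Sec.\,4.2]{GLR}. So we have a $B$-orthogonal decomposition into nondegenerate subspaces,
\begin{equation}\label{equ:spectral}
\CC^n=\bigoplus_{\lambda\in\RR^d}\cE_\lambda\;\oplus\bigoplus_{\{\lambda,\overline\lambda\},\ \lambda\notin\RR^d}\big(\cE_\lambda\oplus\cE_{\overline\lambda}\big).
\end{equation}
For nonreal $\lambda$ the form vanishes on $\cE_\lambda$ and on $\cE_{\overline\lambda}$, so it has $\dim\cE_\lambda$ negative squares on their sum.

\begin{lemma}\label{lem:subspace}
Every $X\in\cD_d(B)$ has an invariant nonpositive subspace $\cV$ of dimension $q$ with the following property: if the form is not positive definite on $\cE_\lambda$, then $\lambda$ or $\overline\lambda$ is a joint eigenvalue of $X|_\cV$.
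\end{lemma}

\begin{proof}
The tuple acts by scalars on each $\cE_\lambda$. In \eqref{equ:spectral}, take a maximal negative definite subspace of each $\cE_\lambda$ with $\lambda$ real, and one of $\cE_\lambda,\cE_{\overline\lambda}$ from each nonreal pair. Let $\cV$ be their sum.
\end{proof}

These subspaces have limits even when the size $r$ in \eqref{equ:stable} is unbounded.

\begin{proposition}\label{prop:obstruction}
If $X\in\cC_d(B)$ is stably approximable, then it has an invariant nonpositive subspace $\cV$ of dimension $q$ with $X|_\cV\in\cP_d(q)$.
\end{proposition}

\begin{proof}
Let $X'\in\cD_d(B\oplus I_r)$ with $\Vert X'-X\oplus Y\Vert\le\varepsilon$. Let the columns of $\left[\begin{smallmatrix}V\\W\end{smallmatrix}\right]$, where $V\in\MM_{n\times q}(\CC)$, be a basis of the subspace that Lemma \ref{lem:subspace} gives for $X'$. Then $V^HBV+W^HW$ is negative semidefinite. So $Vu=0$ forces $Wu=0$, and $V$ has full column rank. We choose the basis so that $V^HV=I_q$, which gives $\Vert W\Vert_2^2\le\Vert B\Vert_2$. In this basis the restriction of $X'$ is a commuting tuple $T$ of diagonalizable matrices. The first block row of $X_j'\left[\begin{smallmatrix}V\\W\end{smallmatrix}\right]=\left[\begin{smallmatrix}V\\W\end{smallmatrix}\right]T_j$ yields
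\begin{equation}\label{equ:residual}
\Vert V^HX_jV-T_j\Vert_2\le\Vert X_jV-VT_j\Vert_2\le\varepsilon\sqrt{1+\Vert B\Vert_2}.
\end{equation}
Now let $\varepsilon\to0$ along a sequence for which $V$ converges. Then $T$ converges too. The limits satisfy $V^HV=I_q$, $X_jV=VT_j$ and $T\in\cP_d(q)$, and $V^HBV$ is negative semidefinite. Take $\cV$ to be the range of the limit $V$.
\end{proof}

\subsection{Block Hankel Matrices and their Kernels}
\label{ss:hankel}

Let $R=\CC[x_1,x_2,x_3]$ and $F=R^a$, with homogeneous parts $R_j$ and $F_j$. We write $f\in F$ as $\sum_\alpha x^\alpha f_\alpha$ with $f_\alpha\in\CC^a$, which identifies $F_3$ with $\CC^{10a}$. Let $\cH_a$ be the complex vector space of block Hankel matrices
$$A=[L_{\alpha+\beta}]_{|\alpha|=|\beta|=3},\qquad L_\gamma\in\MM_a(\CC)\quad(|\gamma|=6).$$
It is closed under conjugate transposition. Define functionals on $R_6$ by $\ell_{jk}(x^\gamma)=(L_\gamma)_{jk}$. These may be prescribed arbitrarily, and
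\begin{equation}\label{equ:hankel}
(fe_j)^TA\,(ge_k)=\ell_{jk}(fg)\qquad(f,g\in R_3).
\end{equation}
We call a subspace $K\subseteq F_3$ \emph{free} if the multiplication map $R_3\otimes K\to F_6$ is injective. Among subspaces of a given dimension this is an open condition.

\begin{lemma}\label{lem:free}
If $K$ is free, every linear map $K\to\CC^{10a}$ is the restriction of some $A\in\cH_a$.
\end{lemma}

\begin{proof}
The entry of $Af$ with index $(\alpha,j)$ is $\ell_j(x^\alpha f)$, where $\ell_j=(\ell_{j1},\ldots,\ell_{ja})$ is an arbitrary functional on $F_6$. As $x^\alpha$ runs through the cubic monomials and $f$ through a basis of $K$, the elements $x^\alpha f$ are linearly independent. So their values can be chosen at will.
\end{proof}

We control kernels through Schur complements. Let $A_0$ be positive semidefinite with kernel $K_0$, and partition matrices according to $K_0^\perp\oplus K_0$. For $A$ near $A_0$ put
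\begin{equation}\label{equ:schur}
\Gamma(A)=-A_{11}^{-1}A_{12},\qquad S(A)=A_{22}-A_{21}A_{11}^{-1}A_{12}.
\end{equation}
Then $\ker A=\{\Gamma(A)v+v: v\in\ker S(A)\}$, and a Hermitian $A$ near $A_0$ is positive semidefinite if and only if $S(A)$ is. Both maps vanish at $A_0$. Their derivatives there are $\Delta\mapsto-(A_0)_{11}^{-1}\Delta_{12}$ and $\Delta\mapsto\Delta_{22}$.

\begin{example}\label{ex:hilbert}
Let $a=1$ and $\Omega=\{-1,0,1\}^2\setminus\{(0,0)\}$. On $R_6$ define
$$\ell(g)=\sum_{(s,t)\in\Omega}g(s,t,1)-\tfrac45\,g(0,0,1).$$
Put $u_{st}=(3s^2-2)(3t^2-2)$. A cubic monomial has degree at most one in $x_1$ or in $x_2$, so the product of the second differences in these variables annihilates it. This means that
$$4f(0,0,1)=-\sum_{\Omega}u_{st}f(s,t,1)\qquad(f\in R_3).$$
Since $\sum_\Omega u_{st}^2=20$, the Cauchy--Schwarz inequality shows that the Hankel matrix of $\ell$ is positive semidefinite. Its kernel $C$ consists of the cubics whose values on $\Omega$ are proportional to $(u_{st})$. Consider
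$$c_1=x_1^3-x_1x_3^2,\qquad c_2=x_2^3-x_2x_3^2,\qquad c_3=3(x_1^2+x_2^2)x_3-5x_3^3 .$$
The cubics vanishing at all nine grid points are spanned by $c_1,c_2$, because modulo these a cubic has degree at most two in each of $x_1,x_2$. The cubic $c_3$ takes the values $u_{st}$ on $\Omega$ and $-5$ at $(0,0,1)$. Hence $c_1,c_2,c_3$ is a basis of $C$.

The common projective zeros of $c_1,c_2$ are the nine grid points, and $c_3$ vanishes at none of them. So $c_1,c_2,c_3$ is a regular sequence, and its syzygies are generated by the Koszul relations \cite[Ch.\,17]{Eis}. Consequently,
\begin{equation}\label{equ:koszul}
\ker(R_3\otimes C\to R_6)=\{\text{antisymmetric tensors in }C\otimes C\}.
\end{equation}
\end{example}

The kernel $C$ is not free. We remove its syzygies by coupling five copies, at the cost of only two dimensions.

\begin{proposition}\label{prop:seed}
There is a positive semidefinite matrix in $\cH_5$ whose kernel is free and has dimension $13$.
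\end{proposition}

\begin{proof}
We choose real linear substitutions $g_1,\ldots,g_5$ of the variables such that
\begin{enumerate}[$(i)$]
\item each $g_j$ is invertible,
\item for $j\ne k$ the six cubics $g_jc_s,\,g_kc_s$ $(s=1,2,3)$ are linearly independent,
\item the ten cubics $g_jc_1,\,g_jc_2$ are linearly independent.
\end{enumerate}
Each condition is the nonvanishing of a polynomial in the entries of the $g_j$, so it suffices to satisfy them separately. For $(i)$ and $(ii)$, let $g_j$ replace $x_3$ by $jx_3$. For $(iii)$, take ten real linear forms $l_j,l_j'$ whose cubes form a basis of $R_3$, and substitute $(l_j,l_j',0)$ for $(x_1,x_2,x_3)$.

Put $C_j=g_jC$, $W_j=g_j\,\mathrm{span}(c_1,c_2)$ and $W_j'=g_j\,\mathrm{span}(c_1,c_2+\tau c_3)$. For a small real $\tau\neq0$, both $\sum_jW_j$ and $\sum_jW_j'$ are direct sums. Let $\phi_j,\phi_j'$ be functionals on $C_j$, real on real cubics, with kernels $W_j,W_j'$. They are linearly independent. On the $15$-dimensional space $K_0=C_1e_1\oplus\cdots\oplus C_5e_5\subset F_3$ define $\phi(\sum_j f_je_j)=\sum_j\phi_j(f_j)$, and define $\phi'$ likewise. Then $K=\ker\phi\cap\ker\phi'$ has dimension $13$.

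We claim that $K$ is free. Let $\omega\in R_3\otimes K$ have product zero, and let $\omega_j\in R_3\otimes C_j$ be its components. By \eqref{equ:koszul}, each $\omega_j$ is an antisymmetric tensor in $C_j\otimes C_j$. Antisymmetry gives $(1\otimes\phi_j)\omega_j\in\ker\phi_j=W_j$. These five cubics add up to $(1\otimes\phi)\omega=0$, so each is zero. In the same way $(1\otimes\phi_j')\omega_j=0$. A skew-symmetric $3\times3$ matrix with two independent null vectors vanishes. Hence $\omega=0$.

Let $A_0\in\cH_5$ be given by $\ell_{jj}=\ell\circ g_j^{-1}$ and $\ell_{jk}=0$ for $j\ne k$. It is real and positive semidefinite with kernel $K_0$. By \eqref{equ:koszul} and $(ii)$, the multiplication $C_j\otimes C_k\to R_6$ is injective for $j\ne k$, and for $j=k$ it is injective on symmetric tensors. By \eqref{equ:hankel}, every real symmetric form on $K_0$ is therefore the restriction of a real symmetric member of $\cH_5$. So, in real orthonormal bases, the map $S$ in \eqref{equ:schur} is a submersion at $A_0$ from the real symmetric members of $\cH_5$ to the real symmetric $15\times15$ matrices. For small $t>0$ we thus find real symmetric $A_t\in\cH_5$ with
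$$S(A_t)=t\,(\phi^T\phi+\phi'^T\phi'),\qquad A_t\to A_0\quad(t\to0).$$
Each $A_t$ is positive semidefinite, and its kernel $\{\Gamma(A_t)v+v:v\in K\}$ tends to $K$. It is therefore free for small $t$.
\end{proof}

\section{Structured and unstructured Approximation}
\label{s:main}

We now prove the main result, beginning with the number of matrices and then turning to the number of negative eigenvalues.

\subsection{Commuting Triples}
\label{ss:triples}

By Proposition \ref{prop:obstruction}, it is enough to find a triple with only one invariant nonpositive subspace of dimension $q$, on which it lies outside $\cP_3(q)$. A semidefinite Hankel matrix will force the uniqueness. Proposition \ref{prop:generic} shows that semidefiniteness still leaves enough freedom for the second requirement.

\begin{proposition}\label{prop:generic}
Let $a=20$. There is a positive semidefinite $A\in\cH_{20}$ with a free kernel $K$ of dimension $52$ such that the triple of multiplications by $x_1,x_2,x_3$ on $F/(K+F_{\ge4})$ does not belong to $\cP_3(348)$.
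\end{proposition}

\begin{proof}
Four copies of the matrix from Proposition \ref{prop:seed} give a positive semidefinite $A_0\in\cH_{20}$ with a free kernel $K_0$ of dimension $52$. Then $\dim K_0^\perp=148$. For a linear map $\Gamma:K_0\to K_0^\perp$ let $K_\Gamma=\{\Gamma v+v:v\in K_0\}$. We identify $F/(K_\Gamma+F_{\ge4})$ with
$$F_0\oplus F_1\oplus F_2\oplus K_0^\perp=\CC^N,\qquad N=20+60+120+148=348 .$$
Multiplication by the variables is then a commuting triple $T(\Gamma)$ that depends affinely on $\Gamma\in\MM_{148\times52}(\CC)$.

\emph{Step 1: a generic $T(\Gamma)$ is not in $\cP_3(N)$.} Let $E\in\MM_{N\times20}(\CC)$ be the inclusion of $F_0$. Consider the morphism
$$(G,\Gamma)\mapsto\big(GT(\Gamma)G^{-1},\,GE\big),\qquad G\in\Gl_N(\CC).$$
Its value determines the map $f\mapsto\sum_\alpha GT(\Gamma)^\alpha Ef_\alpha$ on $F$. The kernel of this map in $F_3$ is $K_\Gamma$, and its restriction to $\CC^N$ is $G$. So the morphism is injective. If every $T(\Gamma)$ were in $\cP_3(N)$, then \eqref{equ:dim} would give
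$$N^2+148\cdot52\le N^2+2N+20N,\qquad\text{that is,}\qquad 7696\le7656 .$$
This is false. As $\cP_3(N)$ is algebraic, there is a nonzero polynomial $p$ such that $p(\Gamma)\ne0$ implies $T(\Gamma)\notin\cP_3(N)$.

\emph{Step 2: such a $\Gamma$ comes from a semidefinite matrix.} Let $\cT=\{\Delta\in\cH_{20}:\Delta_{22}=0\}$, and let $\cT'$ be its orthogonal complement in $\cH_{20}$ for the Frobenius inner product. Both are closed under conjugate transposition. By Lemma \ref{lem:free}, the map $\Delta\mapsto(\Delta_{12},\Delta_{22})$ on $\cH_{20}$ is onto. In particular, the derivative of $S$ at $A_0$ is an isomorphism on $\cT'$. The implicit function theorem gives a unique holomorphic germ $\psi:\cT\to\cT'$ with $\psi(0)=0$ such that
$$A(\Delta)=A_0+\Delta+\psi(\Delta)\quad\text{satisfies}\quad S(A(\Delta))=0,$$
and the derivative of $\psi$ at $0$ vanishes. Since $S(A^H)=S(A)^H$, uniqueness shows that $A(\Delta)$ is Hermitian whenever $\Delta$ is.

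The map $\Delta\mapsto\Delta_{12}$ is still onto on $\cT$, so $\Delta\mapsto\Gamma(A(\Delta))$ is a submersion at $0$. Hence $p(\Gamma(A(\Delta)))$ is a nonzero holomorphic germ. The Hermitian members of $\cT$ are a real form of $\cT$, so the germ is nonzero at arbitrarily small Hermitian $\Delta$. For such a $\Delta$, the matrix $A=A(\Delta)$ is positive semidefinite with kernel $K_{\Gamma(A)}$. This kernel is close to $K_0$, and is therefore free.
\end{proof}

We can now construct the triple.

\begin{theorem}\label{thm:triple}
There are $B=B^H\in\Gl_{548}(\CC)$ and a nilpotent triple $X\in\cC_3(B)$ with the following properties.
\begin{enumerate}[(a)]
\item $X\oplus0_r\in\cP_3(548+r)$ for all $r\ge1132$.
\item There is an $\varepsilon>0$ such that $\Vert X'-X\oplus Y\Vert\ge\varepsilon$ for all $r\ge0$, all $Y\in\MM_r(\CC)^3$ and all $X'\in\cD_3(B\oplus I_r)$.
\end{enumerate}
\end{theorem}

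\begin{proof}
Take $A=[L_{\alpha+\beta}]$ and $K$ from Proposition \ref{prop:generic}. On $F=R^{20}$ define the Hermitian form
$$[f,g]=-\sum_{|\alpha|+|\beta|=6}f_\alpha^HL_{\alpha+\beta}\,g_\beta .$$
It satisfies $[x_jf,g]=[f,x_jg]$. Its radical is a graded submodule that contains $F_{\ge7}$ and meets $F_3$ in $K$. If a nonzero $f\in F_2$ were in the radical, then $x_1^2x_2\otimes x_1f-x_1^3\otimes x_2f$ would be a nonzero element of $R_3\otimes K$ with product zero. As $K$ is free, the radical is zero in degree two, and hence also in degrees zero and one.

Let $\cM=\cM_0\oplus\cdots\oplus\cM_6$ be the quotient of $F$ by the radical. The form pairs $\cM_k$ nondegenerately with $\cM_{6-k}$, and it is negative definite on $\cM_3$. So the summands have dimensions
$$20,\ 60,\ 120,\ 148,\ 120,\ 60,\ 20 .$$
In a basis of $\cM$, let $B$ be the matrix of the form and $X_j$ the matrix of multiplication by $x_j$. Then $B$ has size $548$ and $q=200+148=348$ negative eigenvalues, and $X\in\cC_3(B)$. Part (a) is Lemma \ref{lem:padding} with $a=20$ and $s=6$, because $20\binom93=1680$.

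For (b), let $\cV$ be an invariant nonpositive subspace of dimension $348$. Its $B$-orthogonal companion $\cV'$ is invariant and has dimension $200$. It contains no vector $g$ with $[g,g]<0$, since $\cV+\CC g$ would then be nonpositive of dimension $349$.

Suppose that some $f\in\cV'$ has its lowest nonzero homogeneous component $h$ in a degree $k\le3$. Then $h$ pairs nontrivially with $\cM_{6-k}=R_{3-k}\cM_3$, so $x^\alpha h\ne0$ for some $\alpha$ with $|\alpha|=3-k$. The vector $g=x^\alpha f$ lies in $\cV'$ and in $x^\alpha h+\cM_{\ge4}$. Therefore
$$[g,g]=[x^\alpha h,x^\alpha h]<0,$$
a contradiction. Thus $\cV'\subseteq\cM_{\ge4}$, and equality holds by dimension.

It follows that the form pairs $\cV$ nondegenerately with $\cM/\cM_{\ge4}=F/(K+F_{\ge4})$. In dual bases, $X|_\cV$ is the conjugate transpose of the triple in Proposition \ref{prop:generic}. So $X|_\cV\notin\cP_3(348)$, and Proposition \ref{prop:obstruction} shows that $X$ is not stably approximable. This is (b).
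\end{proof}

Taking $r=1132$ and $Y=0$ proves the first part of the main result.

The definiteness of the added block in (b) is essential. To see this, put $\widetilde B=B\oplus I_{1132}$ and write $\widetilde X=X\oplus0_{1132}$ as a limit of diagonalizable commuting triples $T$. The triples $T\oplus\widetilde B^{-1}T^H\widetilde B$ are selfadjoint for $\left[\begin{smallmatrix}0&\widetilde B\\ \widetilde B&0\end{smallmatrix}\right]$ and tend to $\widetilde X\oplus\widetilde X$. The change of basis $2^{-1/2}\left[\begin{smallmatrix}I&I\\ I&-I\end{smallmatrix}\right]$ fixes this limit and turns the form into $\widetilde B\oplus(-\widetilde B)$. For real $t\neq0$, multiplication by $t^{k-3}$ on $\cM_k$ is $B$-unitary and conjugates $X$ to $tX$. Applying it to the second copy and letting $t\to0$ shows that $X\oplus0$ lies in the closure of $\cD_3(\widetilde B\oplus(-\widetilde B))$.

\subsection{Forms with two negative Eigenvalues}
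\label{ss:two}

For $q=2$, Proposition \ref{prop:obstruction} alone does not help, since $\cP_d(2)$ contains all commuting tuples. We use the positive eigenspaces as well. Here it is convenient to regard a tuple as the $\RR$-linear map $X(x)=\sum_jx_jX_j$ on $\RR^d$, and a joint eigenvalue as an $\RR$-linear map $\RR^d\to\CC$.

Call an $\RR$-linear map $U:\RR^d\to\MM_{m\times q}(\CC)$, $q\geq1$, \emph{admissible} if $U(x)^HU(x')=U(x')^HU(x)$ for all $x,x'$. Then
\begin{equation}\label{equ:XU}
B_{q,m}=\begin{bmatrix}0&0&I_q\\0&I_m&0\\I_q&0&0\end{bmatrix},\qquad
X_U(x)=\begin{bmatrix}0&U(x)^H&0\\0&0&U(x)\\0&0&0\end{bmatrix}
\end{equation}
define a form with $q$ negative eigenvalues and a nilpotent tuple $X_U\in\cC_d(B_{q,m})$. Stacking $U(x^{(1)}),\ldots,U(x^{(k)})$ gives an admissible map $U^{[k]}:(\RR^d)^k\to\MM_{km\times q}(\CC)$.

A matrix-valued quadratic form on $\RR^d$ is \emph{separable} if it is a finite sum $\sum_s\xi_s(x)^2\eta_s^H\eta_s$ with real linear forms $\xi_s$ and rows $\eta_s\in\MM_{1\times q}(\CC)$. The separable forms are a closed cone. Indeed, the terms with $\xi_s,\eta_s$ of norm one are a compact set on which $Q\mapsto\sum_j\operatorname{tr}Q(e_j)$ equals one. If $U$ is admissible and $U(x)^HU(x)$ is such a sum, polarization gives
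\begin{equation}\label{equ:gram}
[U(e_1)\ \cdots\ U(e_d)]^H[U(e_1)\ \cdots\ U(e_d)]=\sum_s\rho_s^H\rho_s,\qquad \rho_s=[\xi_s(e_1)\eta_s\ \cdots\ \xi_s(e_d)\eta_s].
\end{equation}
The next theorem identifies separability as the exact obstruction for these tuples.

\begin{theorem}\label{thm:separable}
Let $U$ be admissible and $k>(2q-1)d$. Then $X_{U^{[k]}}$ is stably approximable if and only if $U(x)^HU(x)$ is separable.
\end{theorem}

\begin{proof}
Suppose that $X=X_{U^{[k]}}$ is stably approximable. Take diagonalizable commuting tuples $X'$, selfadjoint for $\widetilde B=B_{q,km}\oplus I_r$, with $\Vert X'-X\oplus Y\Vert\to0$. Let $T$ be as in the proof of Proposition \ref{prop:obstruction}, with joint eigenvalues $\lambda_1,\ldots,\lambda_q$. By \eqref{equ:residual} we may assume that $T$ tends to a restriction of the nilpotent tuple $X$. Then all $\lambda_s$ tend to $0$.

For $x\in\RR^d$ and $y\in\RR^k$ write $x_y=(y_1x,\ldots,y_kx)$. The requirement that the $q$ maps $x\mapsto\lambda_s(x_y)$ be real and equal amounts to $(2q-1)d$ real linear equations in $y$. Choose a solution with $\Vert y\Vert_2=1$ and call the common map $\mu$. With the spectral projectors $\Pi_\lambda$ of $X'$, we have
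$$Z(x):=X'(x_y)-\mu(x)I=\sum_\lambda\big(\lambda(x_y)-\mu(x)\big)\Pi_\lambda .$$
By Lemma \ref{lem:subspace}, only positive definite eigenspaces contribute to this sum. They belong to real $\lambda$ and are mutually $\widetilde B$-orthogonal. Let $E$ be the inclusion of the third block $\CC^q$ of \eqref{equ:XU} into the whole space. Then
$$(Z(x)E)^H\widetilde B\,Z(x)E=\sum_\lambda\big(\lambda(x_y)-\mu(x)\big)^2\,(\Pi_\lambda E)^H\widetilde B\,\Pi_\lambda E$$
is separable. Since $\mu\to0$, the matrix $Z(x)E$ differs by $o(1)$ from the block column with $U^{[k]}(x_y)$ in the second position and zeros elsewhere. So the left side tends to $\Vert y\Vert_2^2\,U(x)^HU(x)=U(x)^HU(x)$, which is therefore separable.

Conversely, separability passes from $U$ to $U^{[k]}$, so it suffices to show that it makes $X_U$ stably approximable. Splitting each term into two halves with forms $\xi_s$ and $-\xi_s$, we may assume that $\sum_s\xi_s(x)\eta_s^H\eta_s=0$. Appending zero rows to $U$ amounts to passing to $X_U\oplus0_r$ and $B_{q,m}\oplus I_r$. By \eqref{equ:gram}, after doing so and changing the basis of the middle block unitarily, we may assume that the rows of $U(x)$ are $\xi_s(x)\eta_s$, $s=1,\ldots,m$, with zero terms allowed. For real $t\ne0$ put
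$$w_s=\begin{bmatrix}t^{-1}\eta_s^H\\ e_s\\0\end{bmatrix},\qquad P_s=w_sw_s^HB_{q,m}.$$
The $P_s$ are $B_{q,m}$-selfadjoint and satisfy $P_sP_l=\delta_{sl}P_s$. Moreover,
\begin{equation}\label{equ:projectors}
\sum_st\,\xi_s(x)P_s=X_U(x)+\begin{bmatrix}0&0&t^{-1}\sum_s\xi_s(x)\eta_s^H\eta_s\\0&t\,\diag(\xi_s(x))_s&0\\0&0&0\end{bmatrix}.
\end{equation}
The left side defines a tuple in $\cD_d(B_{q,m})$. The corner block on the right vanishes, so this tuple tends to $X_U$ as $t\to0$.
\end{proof}

It remains to exhibit an admissible map with $q=2$ for which separability fails.

\begin{example}\label{ex:entangled}
Identify $\RR^4$ with $\CC^2$ and let
$$U(z,w)=\begin{bmatrix}z&w&\overline w&\overline z&0\\ 0&z&w&\overline w&z+\sqrt2\,\overline z\end{bmatrix}^T\in\MM_{5\times2}(\CC).$$
The product
$$U(z,w)^HU(z',w')=\begin{bmatrix}2\operatorname{Re}(\overline zz'+\overline ww')&\overline wz'+ww'+z\overline{w'}\\[2pt] w\overline{z'}+\overline{ww'}+\overline zw'&2\operatorname{Re}(2\overline zz'+\overline ww'+\sqrt2\,zz')\end{bmatrix}$$
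is symmetric in $(z,w)$ and $(z',w')$, so $U$ is admissible.

Suppose that $U(x)^HU(x)$ is separable. By \eqref{equ:gram}, each $\rho_s$ lies in the row space of $[U(e_1)\ \cdots\ U(e_4)]$. So there are a row $c\in\MM_{1\times5}(\CC)$, a nonzero row $(\sigma,\tau)$ and a nonzero real form $\xi=\alpha z+\beta w+\overline{\beta w}+\overline{\alpha z}$ with $c\,U=\xi\cdot(\sigma,\tau)$. Comparing coefficients gives
$$(c_1,c_2,c_3,c_4)=\sigma\,(\alpha,\beta,\overline\beta,\overline\alpha),\qquad (c_2+c_5,c_3,c_4,\sqrt2c_5)=\tau\,(\alpha,\beta,\overline\beta,\overline\alpha).$$
Eliminating $c$, we obtain
$$\sigma\overline\beta=\tau\beta,\qquad\sigma\overline\alpha=\tau\overline\beta,\qquad\sigma\beta=\tau\big(\alpha-\overline\alpha/\sqrt2\big).$$
If $\beta=0$, then $\alpha\ne0$ and the last two equations force $\sigma=\tau=0$. If $\beta\ne0$, the first equation gives $|\sigma|=|\tau|\ne0$. The conjugate of the second then reads $\sigma\beta=\tau\alpha$, and the third forces $\alpha=0$, hence $\beta=0$. Both cases are impossible, so $U(x)^HU(x)$ is not separable.
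\end{example}

\begin{corollary}\label{cor:two}
Let $U$ be as in Example \ref{ex:entangled}. The tuple $X=X_{U^{[13]}}\in\cC_{52}(B_{2,65})$ is not stably approximable. For all large $r$, the tuple $X\oplus0_r$ lies in $\cP_{52}(69+r)$ but not in the closure of $\cD_{52}(B_{2,65}\oplus I_r)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:separable} with $(2q-1)d=12$, and Lemma \ref{lem:padding}.
\end{proof}

\subsection{Forms with one negative Eigenvalue}
\label{ss:one}

Two negative eigenvalues are needed in Corollary \ref{cor:two}. With fewer, the density theorem of \cite{CS} extends to any number of matrices.

\begin{theorem}\label{thm:one}
If $B=B^H\in\Gl_n(\CC)$ has at most one negative eigenvalue, then $\cD_d(B)$ is dense in $\cC_d(B)$ for every $d$.
\end{theorem}

\begin{proof}
Let $X\in\cC_d(B)$. We treat the summands of \eqref{equ:spectral} separately. For nonreal $\lambda$ we have $\dim\cE_\lambda\le1$, and on a definite summand $X$ is already diagonalizable. After subtracting real scalars, we are left with the case that $q=1$ and $X$ is nilpotent and nonzero.

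Take $v\ne0$ in the range of a nonzero product of the $X_j$ of maximal length. Every $X_j$ annihilates $v$, so the range of every $X_j$ lies in the $B$-orthogonal companion $v^{[\perp]}$. In particular $[v,v]_B=0$. The form is positive definite on $v^{[\perp]}/\CC v$, and the maps induced there are selfadjoint and nilpotent, hence zero. In a suitable basis we therefore have $B=B_{1,m}$ and
$$X_j=\begin{bmatrix}0&u_j^H&\gamma_j\\0&0&u_j\\0&0&0\end{bmatrix},\qquad u_j\in\CC^m,\quad\gamma_j\in\RR .$$
Commutativity says that all $u_j^Hu_k$ are real. After a unitary change of basis in $\CC^m$ we may thus assume that $u_j\in\RR^m$.

Let $Z=e_1e_{m+2}^T$, and use \eqref{equ:projectors} with $\eta_s=1$ and $\xi_s(e_j)=(u_j)_s$. It shows that, for real $t\neq0$,
$$X_j(t)=X_j+t\,(0\oplus\diag(u_j)\oplus0)$$
is a real linear combination of $Z,P_1,\ldots,P_m$. We have $Z^2=ZP_s=P_sZ=0$. So $J=Z+\sum_ssP_s\in\mathbb J(B)$ satisfies $p(J)=p'(0)Z+\sum_sp(s)P_s$ for every polynomial with $p(0)=0$. By interpolation, $X_j(t)=p_j(J)$ with real polynomials $p_j$. By \cite[Thm.\,5]{CS}, $J$ is a limit of diagonalizable matrices $J'\in\mathbb J(B)$, and the tuples $(p_j(J'))_j$ lie in $\cD_d(B)$. Hence $X(t)\in\overline{\cD_d(B)}$, and we let $t\to0$.
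\end{proof}

\subsection{Other Structure Classes and Skew-Hermitian Forms}
\label{ss:other}

The reductions used in \cite{CS} to carry density from one class to another also carry our counterexample.

\begin{corollary}\label{cor:other}
There are a Hermitian and a skew-Hermitian $B\in\Gl_{1680}(\CC)$ for which the following holds.
\begin{enumerate}[(a)]
\item Each of $\mathbb J(B)$, $\mathbb L(B)$ and $\mathbb G(B)$ contains a commuting triple that lies in $\cP_3(1680)$ but is not a limit of commuting triples of diagonalizable matrices from the same class.
\item Some commuting pair in $\mathcal N(B)\times\mathbb J(B)$ is not a limit of commuting pairs of diagonalizable matrices in $\mathcal N(B)\times\mathbb J(B)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Replacing $B$ by $iB$ does not change the adjoint, so it suffices to treat the Hermitian case. Let $B$ and $X$ now denote the form and the nilpotent triple of size $1680$ given by Theorem \ref{thm:triple}.

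(a) Use $X$ for $\mathbb J(B)$ and $iX$ for $\mathbb L(B)$. For $\mathbb G(B)$ use the Cayley transforms $G_j=(X_j+iI)(X_j-iI)^{-1}$. This map and its inverse $G\mapsto i(G+I)(G-I)^{-1}$ are continuous near $X_j$ and $G_j$. They exchange $B$-selfadjoint and $B$-unitary matrices, and they preserve commutativity and diagonalizability.

(b) Use $(X_1+iX_2,X_3)$. If $N\in\mathcal N(B)$ and $J\in\mathbb J(B)$ commute and are diagonalizable, then $N^\star$ is diagonalizable and commutes with both. So $\big(\frac12(N+N^\star),\frac1{2i}(N-N^\star),J\big)$ lies in $\cD_3(B)$, and such triples cannot approach $X$.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

The density of diagonalizable matrices in $\mathcal N(B)$ does not extend from two commuting $B$-selfadjoint matrices to three, even among triples that are approximable without structure. It extends to tuples of every length if $B$ has one negative eigenvalue, and with two it can fail for a purely structured reason. Both obstructions are invisible to polynomial equations and persist under positive definite extensions of any size. We have not determined the least size or the least number of negative eigenvalues of such a triple, nor the least length of such a tuple when $q=2$.

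\begin{thebibliography}{99}
\small
\bibitem{Ble} G.~Blekherman, Nonnegative polynomials and sums of squares, \emph{J. Amer. Math. Soc.} 25 (2012), 617--635.
\bibitem{CS} R.~J.~de la Cruz and P.~Saltenberger, Density of diagonalizable matrices in sets of structured matrices defined from indefinite scalar products, arXiv:2007.00269.
\bibitem{Eis} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.
\bibitem{Ger} M.~Gerstenhaber, On dominance and varieties of commuting matrices, \emph{Ann. of Math.} 73 (1961), 324--348.
\bibitem{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman, \emph{Indefinite Linear Algebra and Applications}, Birkh\"auser, 2005.
\bibitem{Gur} R.~M.~Guralnick, A note on commuting pairs of matrices, \emph{Linear Multilinear Algebra} 31 (1992), 71--75.
\bibitem{Har} R.~Hartshorne, Connectedness of the Hilbert scheme, \emph{Publ. Math. IH\'ES} 29 (1966), 5--48.
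\bibitem{Hor} P.~Horodecki, Separability criterion and inseparable mixed states with positive partial transposition, \emph{Phys. Lett. A} 232 (1997), 333--339.
\bibitem{Iar} A.~Iarrobino, Reducibility of the families of $0$-dimensional schemes on a variety, \emph{Invent. Math.} 15 (1972), 72--77.
\bibitem{JS} J.~Jelisiejew and K.~\v{S}ivic, Components and singularities of Quot schemes and varieties of commuting matrices, arXiv:2106.13137.
\bibitem{MT} T.~S.~Motzkin and O.~Taussky, Pairs of matrices with property L. II, \emph{Trans. Amer. Math. Soc.} 80 (1955), 387--401.
\bibitem{Nai} M.~A.~Naimark, On commuting unitary operators in spaces with indefinite metric, \emph{Acta Sci. Math. (Szeged)} 24 (1963), 177--189.
\bibitem{RR} A.~C.~M.~Ran and L.~Rodman, Stability of invariant maximal semidefinite subspaces. I, \emph{Linear Algebra Appl.} 62 (1984), 51--86.
\bibitem{WJ} A.~L.~Wang and R.~Jiang, New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs, arXiv:2101.12141 (numbering of the January 2021 version).
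\end{thebibliography}

\end{document}
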